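# Safe Navigation in Operating Regions of Any Size: Noise Thresholds for Elastic Tube-based MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much noise a data-driven tube controller can tolerate when the operating region is arbitrarily large. The plant is an unknown discrete-time linear system with $n$ measured states, bounded inputs, and adversarial disturbances of size at most $\eta$. A stabilizing gain and an exciting data batch ending at the initial state are given, and the state constraint is a polytope of bounded asymmetry. We construct a tube-based predictive controller that satisfies all constraints from every state in $1-\varepsilon$ times the maximal control invariant set of the true disturbance-free plant, provided $\eta\le c\,\varepsilon^{(2n+1)(3n+2)}$. Its tube has radius at most $\varepsilon$ and settles on the target no later than any disturbance-free motion of the true plant under constraints scaled by $1-\varepsilon$. The constant $c$ depends only on $n$ and a conditioning bound, and not on the size of the region, the initial state, or the duration of the task. Conversely, for $n\ge7$ and small $\varepsilon$, fully actuated examples of fixed conditioning show that no deterministic controller has this safety guarantee once $\eta\ge C\varepsilon^{2\lfloor (n-3)/4\rfloor^2}$. The worst-case noise threshold is therefore $\varepsilon^{\Theta(n^2)}$ as $\varepsilon\to0$.

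## 1. Introduction

Robots and vehicles often travel far beyond the region in which their models were identified, while their actuators remain limited. Tube-based model predictive control (TMPC) enforces constraints by planning a nominal motion and holding the true state in a rigid or elastic tube around it [2], [3]. For an unknown plant, the tube must absorb model error as well as disturbances. Since model error is multiplied by the state, in a large enough region it exceeds the available input.

Data-driven designs start from a noisy batch, used through Hankel matrices or through zonotopic or polytopic model sets [4]–[7]. Their feasibility conditions couple the noise level to the region of operation. Adaptive and dual TMPC schemes refine the model online [8]–[10], but begin from a plan that is feasible for all initially plausible models.

Ghiasi, Kiumarsi and Modares [1] address the dependence on the region directly. They separate the closed-loop error from the open-loop mismatch, so that the mismatch is evaluated along the nominal motion only. That term still grows with the nominal state, and their recursive feasibility theorem assumes that the tube update remains feasible. The underlying question is thus left open: does one noise level suffice for operating regions of every size?

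The closest positive result that we know is due to Prajapat et al. [11]. They learn nonlinear dynamics safely with high probability and compete with finite-horizon policies that have a safety margin. Their tolerances depend on the horizon and on Lipschitz constants. Ahmadi et al. [12] study safe learning with resets, and Siriya et al. [13] treat bounded inputs for $\|A\|_2\le1$ without state constraints. On the negative side, Saligrama [14] shows that safe adaptation can fail when a decision must precede the evidence for it. Our lower bound uses that mechanism and quantifies it for linear plants with time-invariant convex constraints.

Under Assumptions 1–3 below (bounded inputs and asymmetry, a stabilizing gain, and an exciting batch), this paper proves the following.

- A controller built from linear programs recovers a $1-\varepsilon$ fraction of the maximal control invariant set whenever $\eta\le c\,\varepsilon^{(2n+1)(3n+2)}$, uniformly over the state constraint set. The plant may be unstable, and no plan needs to be feasible for all models consistent with the batch (Theorem 1).
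- Its nominal motion settles no later than that of a known-model planner whose constraints are scaled by $1-\varepsilon$ (Theorem 1). A similar statement holds for costs on the last $1-\varepsilon$ fraction of a finite mission (Corollary 1).
- For $n\ge7$, the exponent must be quadratic in $n$, even with full actuation. In the same examples, a clearance of one quarter of the input bound fails to replace the proportional clearance at every positive noise level (Theorem 2 and Corollary 2).

The proofs use the error decomposition of [1], Riccati-based inner–outer factorization [15], input shaping [17], and barycentric spanners [18]. Lemma 2 refines the known principle that the peak gain of a system of bounded order is controlled by its $H_\infty$ gain [16].

**Notations and Definitions.** The infinity norm and its induced norm are $\|\cdot\|$, with unit ball $\mathbb B$. The Euclidean and spectral norms are $|\cdot|$. We write $\operatorname{aco}\mathcal A$ for the convex hull of $\mathcal A\cup(-\mathcal A)$, $\oplus$ for the Minkowski sum, and $*$ for convolution of sequences extended by zero to negative times. Time intervals consist of integers. The letter $C$ denotes a constant that depends only on $n$ and the bound $\beta$ below, and may change between occurrences.

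## 2. Problem Formulation

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\tag{1}$$
with constraints $x(t)\in\mathcal X\subset\mathbb R^n$ and $u(t)\in\mathcal U\subset\mathbb R^m$. The disturbance is any sequence in a known zonotope $\mathcal Z_w\subseteq\eta\mathbb B$. The unknown matrix $\theta=[A\ \ B]$ lies in a prior set $\mathcal M_{prior}$, which is a constrained matrix zonotope or the whole space. Write $z=(x,u)$ and fix a known $\beta\ge1$.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are polytopes with $\mathbb B\subseteq\mathcal X$, $-\mathcal X\subseteq\beta\mathcal X$, and $\mathbb B\subseteq\mathcal U\subseteq\beta\mathbb B$.

**Assumption 2.** We have $\|\theta\|\le\beta$, and a gain $K$ is known with $\|K\|\le\beta$ and $\sum_{t\ge0}\|(A+BK)^t\|\le\beta$.

**Assumption 3.** A trajectory $z(-T),\dots,z(-1)\in\mathcal X\times\mathcal U$ of (1), leading to $x(0)$, has been recorded, and $\mathbb B\subseteq\beta\operatorname{aco}\{z(-T),\dots,z(-1)\}$.

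**Remark 1.** Assumption 1 measures noise relative to the input range. It places no bound on the size, elongation, or number of facets of $\mathcal X$. Assumption 2 concerns the unconstrained loop only. Assumption 3 is a quantitative version of the full-row-rank condition in [1]. It asks for excitation at the scale of the inputs, and not at the scale of $\mathcal X$.

### 2.1 Model Sets and the Data Hull

The consistent models and the hull of the recorded states are
$$\mathcal M(t)=\{\theta'\in\mathcal M_{prior}: x(s+1)-\theta'z(s)\in\mathcal Z_w,\ -T\le s<t\},$$
$$\mathcal H(t)=\operatorname{aco}\big(\mathbb B\cup\{x(s):-T\le s<t\}\big).$$

**Lemma 1.** *Let $t\ge0$ and suppose $u(s)\in\mathcal U$ for $s<t$. If $\bar\theta\in\mathcal M(t)$, $\alpha\ge1$, $\xi\in\alpha\mathcal H(t)$ and $v\in\mathcal U$, then $\|(\bar\theta-\theta)(\xi,v)\|\le6\beta^2\alpha\eta$.*

*Proof.* Write $\bar\theta=[\bar A\ \ \bar B]$. Each sample satisfies $\|(\bar\theta-\theta)z(s)\|\le2\eta$, so Assumption 3 gives $\|\bar\theta-\theta\|\le2\beta\eta$. Thus $\bar B-B$ is bounded by $2\beta^2\eta$ on $\mathcal U$. It follows that $\bar A-A$ is bounded by $4\beta^2\eta$ on $\mathcal H(t)$. $\square$

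### 2.2 Problem Statement

Let $\mathcal C_\infty$ be the maximal control invariant set of the true plant with $w=0$. Let $\mathcal T\subseteq\mathbb R^{n+m}$ be a polyhedral target, possibly empty.

**Definition 1 (Admissible motion).** For $\varepsilon\in(0,1)$, an *admissible motion* is an infinite disturbance-free trajectory $(x^\star,u^\star)$ of the true plant that starts at $x(0)$ and stays in $(1-\varepsilon)(\mathcal X\times\mathcal U)$. A state–input sequence *settles at time $N$* if it is constant and lies in $\mathcal T$ from time $N$ on. The least settling time of an admissible motion is $N^\star\le\infty$.

By linearity, an admissible motion exists exactly when $x(0)\in(1-\varepsilon)\mathcal C_\infty$.

For fixed $n,m,\beta$, let $\eta^\star(\varepsilon)$ be the supremum of the levels $\eta$ at which some deterministic causal controller satisfies the constraints forever, on every instance of Assumptions 1–3 that has an admissible motion. The controller receives all problem data except $\theta$ and $w$. We seek to decide whether $\eta^\star(\varepsilon)>0$ and to find its order.

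## 3. Elastic Tube-based MPC with Expanding Horizons

The controller works in stages of geometrically growing length. Its probes in one stage make every consistent model accurate for several further stages. It then replans and moves onto the new plan while using only a small part of the clearance.

### 3.1 Error and Tube Representation

Given a nominal motion $(\bar x,\bar u)$ with $\bar x(0)=x(0)$, we apply
$$u(t)=\bar u(t)+Ke(t),\qquad e=x-\bar x.\tag{2}$$
The *defect* of the motion is $d(t)=\bar x(t+1)-A\bar x(t)-B\bar u(t)$. As in [1], the error obeys $e(t+1)=(A+BK)e(t)+w(t)-d(t)$. This gives the tube
$$\|e(t)\|\le\beta\Big(\eta+\max_{s<t}\|d(s)\|\Big).\tag{3}$$

Let $\|\cdot\|_{\mathcal S}$ be the norm with unit ball $\mathcal S=\mathcal X\cap(-\mathcal X)$. Then $\mathbb B\subseteq\mathcal S$ and $\mathcal X\subseteq\beta\mathcal S$.

**Definition 2 (Amplitude and loops).** For a sequence $\xi(0),\xi(1),\dots$ in $\mathbb R^n$, put
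$$D\xi(t)=\xi(t+1)-A\xi(t),\qquad a_t(\xi)=\max\{\|\xi(t)\|_{\mathcal S},\|D\xi(t)\|\}.$$
Its *amplitude* is $\sup_ta_t(\xi)$, and it is a *unit* sequence if its amplitude is at most one. It is a *loop of length $L$* if $\xi(0)=0$ and $\xi(t)=0$ for $t\ge L$. Define
$$\mathcal V=\{\xi(0):\xi\text{ a unit sequence}\},\qquad\mathcal R_L=\{\xi(L):\xi\text{ a unit loop of length }2L\}.$$

These sets are symmetric and convex, and contain $\mathbb B/\beta$ (for $L\ge1$). Delaying loops shows that $\mathcal R_L$ increases with $L$ and contains every point of every unit loop of length $L$.

### 3.2 Extrapolation and Blending of Nominal Motions

The next lemma represents every unit sequence as the response of a stable system to a bounded input. Its bounds do not depend on $A$ or $\mathcal S$.

**Lemma 2.** *There are invertible matrices $E,G$, a matrix $F$ with eigenvalues $\mu_1,\dots,\mu_n$ in the open unit disk, and a matrix sequence $\Theta$ with the following properties, where*
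$$y_\xi(t)=(E\xi(t),D\xi(t)),\qquad\nu_\xi(t)=G\big(\xi(t+1)-F\xi(t)\big).$$

*(i) For all $v\in\mathbb R^n$, $\|v\|_{\mathcal S}\le|Ev|\le\sqrt n\|v\|_{\mathcal S}$. Hence $a_t(\xi)\le|y_\xi(t)|\le\sqrt{2n}\,a_t(\xi)$.*

*(ii) If $\xi(0)=0$, then $y_\xi=\Theta*\nu_\xi$.*

*(iii) Let $\tau_i$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\gamma_i=1-|\mu_i|$, and let $\tau_I=\sum_{i\in I}\tau_i$. Then*
$$|\Theta(s)|\le\sum_{I\subseteq\{1,\dots,n\}}2^{\#I}\Pr(\tau_I=s),\qquad\text{so}\qquad\sum_s|\Theta(s)|\le3^n.$$

*(iv) Every unit sequence satisfies $|\nu_\xi(t)|\le3^n\sqrt{2n}$ for all $t$.*

*Proof.* John's ellipsoid theorem gives $E$ as in (i). The linear-quadratic regulator for $(A,I)$ with weights $E^\top E$ and $I$ has a Riccati solution $P\succ0$:
$$P=E^\top E+A^\top\big(I-(I+P)^{-1}\big)A.$$
Its closed-loop matrix $F=(I+P)^{-1}A$ is Schur stable. Put $G=(I+P)^{1/2}$ and $\sigma=P^{1/2}\xi$. Completing the square gives
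$$|\sigma(t+1)|^2+|y_\xi(t)|^2=|\sigma(t)|^2+|\nu_\xi(t)|^2.$$
Thus $(\sigma(t+1),y_\xi(t))=\Sigma\,(\sigma(t),\nu_\xi(t))$ for a block matrix $\Sigma$ with $\Sigma^\top\Sigma=I$ and $\Sigma_{11}$ similar to $F$. This proves (ii), with $\Theta(0)=\Sigma_{22}$ and $\Theta(s)=\Sigma_{21}\Sigma_{11}^{s-1}\Sigma_{12}$.

For (iii), change the coordinates of $\sigma$ unitarily so that $\Sigma_{11}=(\alpha_{ij})$ is upper triangular with diagonal $\mu_i$. Let $\rho_i^2=1-|\mu_i|^2\le2\gamma_i$. Since $|\Sigma|=1$, column $i$ of $\Sigma_{21}$ and row $i$ of $\Sigma_{12}$ have norm at most $\rho_i$. For $i<j$, the principal submatrix $Z$ on $\{i,j\}$ is a contraction, so
$$0\le\det(I-Z^*Z)=\rho_i^2\rho_j^2-|\alpha_{ij}|^2.$$
For $s\ge1$, expand $\Theta(s)$ over index paths $j_1\le\dots\le j_s$. A path with index set $I$, in which $i$ occurs $s_i\ge1$ times, contributes a term of norm at most
$$\prod_{i\in I}\rho_i^2|\mu_i|^{s_i-1}\le\prod_{i\in I}2\Pr(\tau_i=s_i).$$
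Summing proves (iii). The set $I=\emptyset$ covers $s=0$.

For (iv), we have $(\sigma(t),\nu_\xi(t))=\Sigma^\top(\sigma(t+1),y_\xi(t))$. A unit sequence is bounded and $\Sigma_{11}$ is stable, so iteration gives $\nu_\xi(t)=\sum_{s\ge0}\Theta(s)^\top y_\xi(t+s)$. Now use (i) and (iii). $\square$

We call $\nu_\xi$ the *innovation* of $\xi$. Let $\chi_L$ be the coefficient sequence of the real polynomial $\prod_i(1-\mu_i^L\omega^L)$ in $\omega$. It is supported on $\{0,L,\dots,nL\}$, with $\chi_L(0)=1$ and $|\chi_L(iL)|\le\binom ni$. The Cayley–Hamilton theorem for $F^L$ gives
$$(\chi_L*\xi)(t)=0\quad\text{if }t\ge nL\text{ and }\nu_\xi=0\text{ on }[t-nL,t).\tag{4}$$

**Lemma 3 (Extrapolation).** *For every unit sequence $\xi$ and all $L,t\ge1$,*
$$\xi(t)\in C(1+t/L)^n\operatorname{aco}\big(\{\xi(s):s<nL\}\cup\mathcal R_{nL}\big).$$
*Moreover, $\mathcal R_t\subseteq C(1+t/L)^n\mathcal R_{nL}$.*

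*Proof.* Call the displayed hull $\mathcal G$. We show that every term of $\chi_L*\xi$ lies in $C\mathcal G$. For $t<nL$ this is immediate.

For $t\ge nL$, let $\xi^0$ start at zero and have innovation $\nu_\xi(t-nL+s)$ at times $s<nL$, and zero afterwards. Applying (4) to $s\mapsto\xi(t-nL+s)-\xi^0(s)$ gives
$$(\chi_L*\xi)(t)=(\chi_L*\xi^0)(nL).$$
By (4), $\chi_L*\xi^0$ is a loop of length $2nL$. By Lemma 2, its amplitude is at most $C$. Its midpoint therefore lies in $C\mathcal R_{nL}$.

The convolution inverse of $\chi_L$ is supported on multiples of $L$, and its value at $jL$ has modulus at most $\binom{n+j-1}{j}$. These bounds sum over $j\le t/L$ to at most $(1+t/L)^n$, proving the first claim. For the second, apply the first to a unit loop delayed by $nL$. $\square$

The next lemma fades out the difference between two plans. It permits slow exponential growth because a finite plan may be expensive to continue beyond its horizon.

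**Lemma 4 (Blending).** *Let $R,t_*\ge1$ be integers and $Q=4nR^{2n+1}$. Suppose $\xi(0)=0$ and $a_t(\xi)\le\exp(t/(Qt_*))$ for all $t$. Then there are weights $\lambda(t)\in[0,1]$ and a loop $\xi'$ of length $Qt_*$ and amplitude at most $C$ such that $\xi'=\xi$ on $[0,t_*]$ and, for all $t$,*
$$\|\xi'(t)-\lambda(t)\xi(t)\|_{\mathcal S}\le C/R,\qquad\|D\xi'(t)-\lambda(t)D\xi(t)\|\le C/R.\tag{5}$$

*Proof.* First let $\xi$ be a unit sequence, and write $\nu=\nu_\xi$. Each $\gamma_i$ satisfies $1/R<\gamma_iL<R$ for at most one of the values $L=t_*R^{2j}$, $0\le j\le n$. Choose a value $L$ for which none does.

Let $\lambda$ equal one on $[0,L]$, decrease linearly to zero at $2L$, and then vanish. Let $\xi^0$ start at zero with innovation $\lambda\nu$, and define
$$\psi=\frac1{RL}\sum_{j=L+1}^{L+RL}\chi_j,\qquad\xi'=\psi*\xi^0.$$
The filter $\psi$ is a unit impulse plus a sequence $\psi'$ supported after time $L$, with $|\psi'(s)|\le2^n/(RL)$. Hence $\xi'=\xi$ on $[0,L]$. By (4), $\xi'$ vanishes from time $2L+n(L+RL)\le Qt_*$ on. Lemma 2(ii) gives
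$$y_{\xi'}(t)-\lambda(t)y_\xi(t)=\big(\Theta*\psi'*(\lambda\nu)\big)(t)+\sum_{s=0}^t\Theta(s)\big[\lambda(t-s)-\lambda(t)\big]\nu(t-s).$$
The first term is at most $C/R$, because $\lambda\nu$ is bounded by $C$ and has at most $2L$ nonzero terms.

For the second term, use Lemma 2(iii) and bound $\sum_{s\le t}\Pr(\tau_I=s)|\lambda(t-s)-\lambda(t)|$ for each $I$.

- If $\gamma_iL\ge R$ for all $i\in I$, the sum is at most $\mathbb E\tau_I/L\le n/R$, since $\lambda$ is $1/L$-Lipschitz.
- Otherwise some $i\in I$ has $\gamma_i\le1/(RL)$, and then $\Pr(\tau_I=s)\le1/(RL)$ for every $s$. Only terms with $0\le t-s<2L$ contribute, so the sum is at most $2/R$.

Lemma 2(i) now gives (5) and the amplitude bound.

In general, put $\kappa=\exp(1/(Qt_*))$. Then $\kappa^{-t}\xi(t)$ is a unit sequence for the matrix $A/\kappa$. Apply the case just proved and multiply the resulting loop by $\kappa^t$. The loop and $\lambda$ both vanish from time $Qt_*$ on, so all bounds grow by at most a factor $\exp(1)$. $\square$

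### 3.3 Planning, Connecting and Probing

Choose an integer $R$ and set
$$\delta=1/R,\quad Q=4nR^{2n+1},\quad M=Q^{3n+1},\quad L_k=nQ^k.$$
Stage $k$ covers $[t_k,t_{k+1})$, where $t_0=0$ and $t_k=4nL_k$ for $k\ge1$. At time $t_k$, put $\mathcal H_k=\mathcal H(t_k)$ and select any $[\bar A_k\ \ \bar B_k]\in\mathcal M(t_k)$. The *residual* of a motion is its defect computed with this model. The stage has three steps.

**1) Planning step.** Find a reference $(r_k,v_k)$ on $[0,t_{k+3}]$ with residuals of norm at most $\delta$ and
$$r_k(0)=x(0),\qquad r_k(t)\in(1-\varepsilon)\mathcal X\cap M\mathcal H_k,\qquad v_k(t)\in(1-\varepsilon)\mathcal U.\tag{6}$$
If some solution settles at a time $N<t_{k+3}$, choose one with the least $N$, extend it as a constant, and call the stage *final*. Every reference starts at time zero from the original state. This prevents the losses of successive stages from accumulating.

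**2) Connecting step.** For $k=0$, take $(b,\bar u)=(r_0,v_0)$. For $k\ge1$, minimize the largest residual of a motion $(b,\bar u)$ on $[t_k,t_{k+1}]$ subject to
$$\begin{gathered}b(t_k)=r_{k-1}(t_k),\qquad b(t_{k+1})=r_k(t_{k+1}),\\ b(t)\in(1-\varepsilon/2)\mathcal X\cap2M\mathcal H_k,\qquad\bar u(t)\in(1-\varepsilon)\mathcal U.\end{gathered}\tag{7}$$
In a final stage, set $\bar x=b$ and follow $(r_k,v_k)$ forever after $t_{k+1}$.

**3) Probing step (non-final stages).** Let $\mathcal P_k$ be the symmetric polytope of midpoints of loops $p$ of length $2L_{k+1}$ with
$$p(t)\in\delta\mathcal S\cap M\mathcal H_k,\qquad\|p(t+1)-\bar A_kp(t)\|\le2\delta.\tag{8}$$
Put $s_i=t_k+(2i-1)L_{k+1}$. Choose $\pi_1,\dots,\pi_n\in\mathcal P_k$ so that
$$\big|\det[\,b(s_1)+\pi_1\ \ \cdots\ \ b(s_n)+\pi_n\,]\big|\tag{9}$$
is positive and cannot be more than doubled by changing one $\pi_i$. Place the corresponding loops consecutively from time $t_k$ and add them to $b$ to obtain $\bar x$. They end by $t_{k+1}$.

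The applied input is always (2). Steps 1 and 2 consist of linear programs. Step 3 is carried out by exchanging one column at a time, which also requires only linear programs.

### 3.4 Recursive Feasibility & Performance Analysis

**Theorem 1.** *There is a constant $C_0=C_0(n,\beta)$ with the following property. Let Assumptions 1–3 hold, let $\varepsilon\in(0,1)$ and $R=\lceil C_0/\varepsilon\rceil$, and suppose*
$$\eta\le Q^{-(3n+2)},\qquad x(0)\in(1-\varepsilon)\mathcal C_\infty.$$
*Then, for every disturbance sequence in $\mathcal Z_w$:*

*(i) every step of the controller is feasible;*

*(ii) $x(t)\in\mathcal X$, $u(t)\in\mathcal U$ and $\|x(t)-\bar x(t)\|\le\varepsilon$ for all $t\ge0$;*

*(iii) if $N^\star<\infty$, then $(\bar x,\bar u)$ settles by time $N^\star$.*

*Proof.* Fix any admissible motion $(x^\star,u^\star)$. The amplitude of $x^\star$ is at most $\beta^2$. We prove by induction that the constraints hold before $t_k$ and that
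$$\mathcal H_k\subseteq R\,\mathcal V,\tag{10}$$
$$\mathcal R_{L_k}\cup\{x^\star(s):s<L_k\}\subseteq R^2\mathcal H_k.\tag{11}$$
The constants $C$ below are derived afresh in each stage from explicit bounds, so they are independent of $k$ and $R$. We take $C_0$ large relative to them.

*Initialization.* The batch followed by $x^\star$ has amplitude at most $C$. Together with $\mathbb B\subseteq\beta\mathcal V$, this gives (10). Assumption 3 implies $T\ge n$. By Cayley–Hamilton for $A$, each term of the concatenated sequence from time zero on is a combination of its $n$ predecessors with coefficients bounded by $C$, plus a vector in $C\mathbb B$. Hence $x^\star(s)\in C\mathcal H_0$ for $s<n$. Also $\mathcal R_n\subseteq C\mathbb B$, which completes (11).

*Planning.* Apply Lemma 3 with $L=Q^k$. By (11) and $Q\ge R^3$,
$$x^\star(t)\in CR^2Q^{3n}\mathcal H_k\subseteq M\mathcal H_k\quad(t\le t_{k+3}),\qquad R\,\mathcal R_{t_{k+1}}\subseteq M\mathcal H_k.\tag{12}$$
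On $2M\mathcal H_k\times\mathcal U$, Lemma 1 shows that residuals and defects differ by at most
$$12\beta^2M\eta\le12\beta^2/Q\le\delta.\tag{13}$$
Thus $(x^\star,u^\star)$ is feasible in Step 1, and the chosen reference has defect at most $2\delta$.

By (10), $r_k(t_{k+3})\in MR\,\mathcal V$. For large $C_0$ we have $MR\le\exp(Q)$, and $Q=t_{k+3}/t_{k+2}$. Hence $r_k$ has an infinite continuation $\tilde r_k$ with
$$a_t(\tilde r_k)\le3\beta^2\exp(t/t_{k+2})\quad\text{for all }t.\tag{14}$$

*Connecting.* Let $k\ge1$ and $\xi=\tilde r_{k-1}-\tilde r_k$. By (14), Lemma 4 applies to $\xi/(6\beta^2)$ with $t_*=t_k$. Rescale the resulting loop, call it $\xi'$, and set
$$b=r_k+\xi',\qquad\bar u=\lambda v_{k-1}+(1-\lambda)v_k.$$
The endpoint and input conditions of (7) hold. By (5) and convexity,
$$b(t)\in(1-\varepsilon)\mathcal X\oplus C\delta\mathcal S\subseteq(1-\varepsilon/2)\mathcal X.$$
Since $\xi'(t)\in C\mathcal R_{t_{k+1}}$, (12) gives $b(t)\in2M\mathcal H_k$.

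Again by (5), the defect of $(b,\bar u)$ is within $C\delta$ of a convex combination of the two reference defects. So (7) is feasible, and by (13) its minimizer has defect at most $C\delta$. From now on, $(b,\bar u)$ is the motion chosen by the controller.

*Probing and safety.* By (12) and (13), $\delta$ times any unit loop of length $2L_{k+1}$ satisfies (8). Therefore $\mathcal P_k\supseteq\delta\mathcal R_{L_{k+1}}$. In particular $\mathcal P_k$ has interior, so (9) has a positive maximum and Step 3 is feasible.

Each probe adds at most $3\delta$ to the defect. By (3), $\|e(t)\|\le C\delta\le\varepsilon$ through time $t_{k+1}$. Throughout the stage,
$$x(t)\in(1-\varepsilon/2)\mathcal X\oplus C\delta\mathcal S\subseteq\mathcal X,\qquad u(t)\in(1-\varepsilon)\mathcal U\oplus C\delta\mathbb B\subseteq\mathcal U.$$
After a final stage the defect remains at most $2\delta$, so these bounds persist.

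*Closing the induction.* Suppose the stage is not final. Any $\pi\in\mathcal P_k$ is half the difference of $b(s_i)+\pi$ and $b(s_i)-\pi$. By Cramer's rule and the choice in (9), its coordinates in the basis $\bar x(s_1),\dots,\bar x(s_n)$ have modulus at most two. Each $\bar x(s_i)=x(s_i)-e(s_i)$ lies in $2\mathcal H_{k+1}$. Hence
$$\mathcal R_{L_{k+1}}\subseteq4nR\,\mathcal H_{k+1}.\tag{15}$$

Next apply Lemma 4, with $1$ in place of $R$ and $t_*=t_{k+1}$, to a constant multiple of $\tilde r_k-x^\star$. This is allowed by (14), since $t_{k+2}\ge4nt_{k+1}$. After rescaling, we obtain a loop of length $4nt_{k+1}$ and amplitude at most $C$ whose value at $t_{k+1}$ is $\bar x(t_{k+1})-x^\star(t_{k+1})$.

Replace its terms before $t_{k+1}$ by $x(t)-x^\star(t)$, and call the result $\zeta$. The constraints have held and $\|e(t_{k+1})\|\le1$, so $\zeta$ is still a loop of amplitude at most $C$.

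The batch followed by $x^\star+\zeta$ has amplitude at most $C$ and passes through every recorded state. Thus $\mathcal H_{k+1}\subseteq C\mathcal V$, proving (10) at $k+1$. By Lemma 3 and (15),
$$\zeta(s)\in C\mathcal R_{4nt_{k+1}}\subseteq C\mathcal R_{L_{k+1}}\subseteq CR\,\mathcal H_{k+1}.$$
Since $x^\star(s)=x(s)-\zeta(s)$ for $s<t_{k+1}$, this and (15) prove (11) at $k+1$. Claims (i) and (ii) follow.

*Settling.* Choose $(x^\star,u^\star)$ to settle at $N^\star$. Any stage reached with $t_{k+3}>N^\star$ is final, so a final stage $k$ exists. Its reference settles at some $N\le N^\star$, either by minimality or because $N<t_{k+3}\le N^\star$. If $k=0$, the nominal motion is that reference. If $k\ge1$, stage $k-1$ was not final, so $N^\star\ge t_{k+2}>t_{k+1}$. The nominal motion has therefore joined the reference before $N^\star$. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 1, fix a mission length $N$ and a continuous cost $J$ of the states and inputs at times in $[\varepsilon N,N]$. Take $\mathcal T=\emptyset$. In the first stage with $t_{k+3}>N$, choose the reference to minimize $J$ and treat the stage as final. Then Theorem 1(ii) holds on $[0,N]$, and $J(\bar x,\bar u)\le J(x^\star,u^\star)$ for every admissible motion.*

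*Proof.* The feasible set in Step 1 is compact and, as shown above, contains every admissible motion restricted to its horizon. If $k=0$, the reference is followed from the start. Otherwise it is followed from time $t_{k+1}=t_{k+2}/Q\le N/Q\le\varepsilon N$. $\square$

**Remark 2.** The condition $x(0)\in(1-\varepsilon)\mathcal C_\infty$ concerns the true plant only. Other models in $\mathcal M(0)$ may admit no safe motion, so the batch cannot in general certify this condition. The constants are large and the horizons grow with time. The theorem establishes what is achievable and is not a practical tuning rule.

## 4. Worst-case Examples

The following construction locks in an early decision for a time ratio $\varepsilon^{-\Omega(n)}$. The signal revealing the correct decision grows like a polynomial of degree $\Omega(n)$, and the two exponents multiply.

**Theorem 2.** *Let $m=n\ge7$ and $\ell=\lfloor(n-3)/4\rfloor$. There are $\beta_n,C_n,\varepsilon_n>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_n$ and $\eta\ge C_n\varepsilon^{2\ell^2}$. Two plants satisfy Assumptions 1–3 with $\beta=\beta_n$, $\mathcal U=\mathbb B$, $\mathcal Z_w=\eta\mathbb B$, and the same $\mathcal X$, prior, gain and batch, and:*

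*(i) each has an admissible motion $z^\star$, which also satisfies $z^\star(t)\oplus\frac14\mathbb B\subseteq\mathcal X\times\mathcal U$ for all $t$;*

*(ii) every deterministic causal controller violates a constraint on one of them for some disturbance in $\mathcal Z_w$.*

*Proof.* In this proof, constants depend only on $n$, and $\varepsilon$ is small in terms of $n$.

*Construction.* Set
$$\ell'=n-3-2\ell\ge2\ell,\quad\bar q=\lceil1/\varepsilon\rceil,\quad\Lambda=\lceil\ln(24\ell)\rceil,\quad P=\Big\lfloor\frac1{80\ell\Lambda\varepsilon}\Big\rfloor,$$
$$g_j=\frac{P^{1-j}}{4\bar q},\quad T_j=\frac{\Lambda}{g_j}\quad(1\le j\le\ell+1),\qquad g=\frac{20\ell'}{T_{\ell+1}}.$$
The size $\Omega$ is chosen last and sufficiently large. Let $B=I$. For $\varsigma\in\{-1,0,1\}$, define $A_\varsigma$ by the unforced updates
$$q^+=q,\qquad f_j^+=(1-g_j)f_j+q,\qquad o_0^+=o_0,\qquad o_j^+=(1-g_j)o_j,$$
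$$h_i^+=(1-g)h_i+gh_{i-1},\qquad y^+=3\varsigma\frac{h_{\ell'}}{\Omega}-\frac{3q}{2\bar q},$$
where $1\le j\le\ell$, $1\le i\le\ell'$, and $h_0$ means $o_0$. This makes $n$ states. Initially $o_0=\dots=o_\ell=\Omega$ and all other states vanish.

With $\phi_j=q-g_jf_j$, define $\mathcal X$ by
$$\|x\|\le4\Omega,\qquad|y|\le1,\qquad\frac{|\phi_j|}{2\bar q}+\frac{|o_0-o_j|}{\Omega}\le1+2\varepsilon\quad(1\le j\le\ell).\tag{16}$$
The two plants are $\varsigma=\pm1$, the prior is the segment joining them, and $K=-A_0$. Assumptions 1 and 2 hold for every $\beta\ge3$.

With zero inputs,
$$o_j(t)=\Omega(1-g_j)^t,\qquad h_{\ell'}(t)=\Omega\Pr(\operatorname{Bin}(t,g)\ge\ell')\le\Omega(gt)^{\ell'}.\tag{17}$$
The $(o,h)$ dynamics are nonexpansive in the infinity norm. Inputs in $\mathbb B$ therefore change these states by at most $t$ by time $t$.

*Admissible motions.* Apply the input $\varsigma/2$ to $q$ for $2\bar q$ steps. Let the input of $y$ cancel half of its unforced update, and keep all other inputs zero. Then $\phi_j^+=(1-g_j)\phi_j+u_q$, so
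$$|\phi_j(t)|\le\bar q(1-g_j)^{t-2\bar q}\le2\bar q(1-g_j)^t.$$
By (17), the left side of the last constraint in (16) is at most one.

Before time $2\bar q$ we have $h_{\ell'}\le\Omega/2$, and afterwards $q=\varsigma\bar q$. The unforced update of $y$ thus has modulus at most $3/2$, so $|y|,|u_y|\le3/4$. Also $\|x\|\le\Omega$. A perturbation in $\frac14\mathbb B$ changes the last constraint in (16) by at most $1/(4\bar q)+1/(2\Omega)\le2\varepsilon$. This proves (i).

*Batch.* Use the plant $A_0$ and $n$ blocks of inputs. Block $i$ consists of $n$ zeros, then $\mathbf e_i/4$, then $-A_0\mathbf e_i/4$, where $\mathbf e_i$ is a coordinate vector. The forced state returns to zero after each block. Add the free response that arrives at $x(0)$ and has $q=f_j=y=0$. For small $\varepsilon$, this trajectory of length $T=n(n+2)$ lies in $\mathcal X\times\mathcal U$.

Filter the samples by the characteristic polynomial of $A_0$, whose coefficients have absolute sum at most $2^n$. This removes the free response. At the last two times of block $i$, it leaves $(0,\mathbf e_i/4)$ and $(\mathbf e_i/4,v_i)$ with $\|v_i\|\le C$. Hence the excitation condition of Assumption 3 holds with some $\beta_n$.

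*Hiding the sign.* For $-T\le t<T_1$, let the disturbance on $y$ be $-3\varsigma h_{\ell'}(t)/\Omega$. Let all other disturbances vanish. Both plants then behave as $A_0$, so they produce the same batch and the same value $q(T_1)$.

We check the size of this disturbance. In the coordinates $h_i/g^i$, the $(o_0,h)$ dynamics have an inverse of norm at most $C$. So the free response satisfies $|h_{\ell'}|\le C\Omega g^{\ell'}$ during the batch. Together with (17), this bounds the disturbance, as long as the inputs lie in $\mathcal U$, by
$$C(gT_1)^{\ell'}+3T_1/\Omega\le C\varepsilon^{\ell\ell'}\le\eta.$$
Here we used $gT_1=20\ell'P^{-\ell}$.

*Locking the decision.* Suppose a controller is safe on both plants. For $\Omega\ge2T_{\ell+1}/\varepsilon$, (16) and (17) force
$$|\phi_j(t)|\le2\bar q\big((1-g_j)^t+3\varepsilon\big)\qquad(0\le t\le T_{\ell+1}).$$
The increment of $g_jf_j$ is $g_j(\phi_j+u_{f_j})$. Since $g_jT_{j+1}=\Lambda P$ and $1\le\varepsilon\bar q$, its total change over $[T_j,T_{j+1}]$ is at most $\bar q(2e^{-\Lambda}+7\Lambda P\varepsilon)$. Adding the two endpoint values of $|\phi_j|$ gives
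$$|q(T_{j+1})-q(T_j)|\le\bar q\big(6e^{-\Lambda}+19\Lambda P\varepsilon\big)\le\frac{\bar q}{2\ell}.$$
Therefore $|q(T_{\ell+1})-q(T_1)|\le\bar q/2$.

The waiting time for $\ell'$ successes of probability $g$ has mean $T_{\ell+1}/20$. By Markov's inequality and (17), $3h_{\ell'}(T_{\ell+1})/\Omega\ge2.8$ for large $\Omega$. The constraints on $y$ and its input require the unforced update of $y$ at that time to have modulus at most two. Thus $\varsigma q(T_{\ell+1})\ge8\bar q/15$, and so $\varsigma q(T_1)>0$. This cannot hold for both signs. $\square$

**Corollary 2.** *Let $m=n\ge7$ and $\beta\ge\beta_n$. For some $c=c(n,\beta)>0$ and all $\varepsilon\le\varepsilon_n$,*
$$c\,\varepsilon^{(2n+1)(3n+2)}\le\eta^\star(\varepsilon)\le C_n\,\varepsilon^{2\lfloor(n-3)/4\rfloor^2}.$$
*Moreover, for every $\eta\in(0,1/8]$ there are two plants satisfying Assumptions 1–3 with identical problem data such that each is kept safe by a known-model tube controller with nominal clearance $\frac14\mathbb B$, but no deterministic controller keeps both safe.*

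*Proof.* The two bounds are Theorems 1 and 2. For the last claim, apply Theorem 2 with $\varepsilon$ small enough for the given $\eta$. Tracking $z^\star$ with the gain $-A_\varsigma$ gives state error at most $\eta$ and input error at most $2\eta$. $\square$

**Remark 3.** Probes that grow with the region are necessary for the arrival guarantee. Consider
$$x_1^+=x_1+u_1,\qquad x_2^+=x_2+\vartheta x_1+u_2+w_2,$$
with unknown $\vartheta\in[0,1]$, $\mathcal X=4\Omega\mathbb B$, $\mathcal U=\mathbb B$, $\mathcal Z_w=\eta\mathbb B$, $x(0)=(0,\Omega)$, $\mathcal T=\{0\}$ and $\varepsilon=1/2$. Let $0<\eta\le1$ and $\Omega\ge50/\eta$, and use the batch construction above for $\vartheta=0$.

Suppose a controller keeps $|x_1|\le\eta\Omega/50$ when $\vartheta=0$ and $w=0$. The same trajectory occurs for $\vartheta=50/\Omega$ with $w_2=-\vartheta x_1$, and it needs at least $\Omega-1/2$ steps to reach $\frac12\mathbb B$. For that plant, however, a triangular excursion of $x_1$ gives $N^\star\le2\lceil\Omega/5\rceil<\Omega-1/2$. Any controller with the guarantees of Theorem 1 must therefore move more than $\eta\Omega/50$ along $x_1$ when $\vartheta=0$, although a known-model planner need not move in that direction.

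## 5. Conclusion

Under Assumptions 1–3, one noise level and one tube radius suffice for operating regions of every size. A learning controller then recovers a $1-\varepsilon$ fraction of the maximal control invariant set and matches the correspondingly tightened minimum time. In the worst case, the clearance must scale with the region, and the tolerable noise is $\varepsilon^{\Theta(n^2)}$. The leading constant in this exponent, matching bounds in low dimension or with few inputs, and the case of output measurements remain open.
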